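# The Generalized β-model — Finite-Sample Likelihood Ratio Bounds and the Price of Graph-Level Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized β-model regresses a random graph on covariates attached to the whole graph, and its likelihood ratio tests have been calibrated by a $\chi^2$ limit. We ask how large a threshold must be to remain valid for all parameter values and all numbers of measurements per pair of nodes. Consider $n\ge3$ nodes and $L$ distinct covariate vectors that include an intercept and span $\mathbb R^K$. For $K\ge3$ and false alarm probability $\delta\le0.1$, the worst-case threshold for testing that no covariate has an effect is $nK\log(eL/K)+\log(1/\delta)$, up to absolute constants. For given covariates, it is at most a constant times $n\log S+\log(1/\delta)$, where $S$ counts the signed sums of at most $K$ covariate vectors. Models with a bounded number of categorical factors therefore retain the $\chi^2$ order. For $K=2$, we prove an upper bound that does not depend on $L$, but we do not determine the exact order. None of the results requires a maximum likelihood estimate to exist.

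## I. Introduction

Networks are often recorded repeatedly under changing conditions. Contacts in a hospital, for instance, vary with the hour and the day. The β-model [2], [3] describes a single network by giving each node its own tendency to form edges. Wahlström, Skog, La Rosa, Händel, and Nehorai [1] made these tendencies linear functions of graph-level covariates. They proposed generalized likelihood ratio tests (GLRTs) for the resulting model, calibrated by simulation or by Wilks' theorem [4].

Wilks' theorem describes a limit in which information about every parameter is abundant. Network data are often far from this limit, and the maximum likelihood (ML) estimate may fail to exist [5]. The case study in [1] kept 10 of 75 individuals to secure its existence. Even so, all six simulated $p$-values exceeded their $\chi^2$ approximations. This suggests a question: if nothing is assumed about the parameters or the amount of data, how far can the GLRT statistic exceed its $\chi^2$ scale, and which property of the covariates is responsible?

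For the β-model without covariates, Yan et al. [6] proved Wilks-type limit theorems as the number of nodes grows, under growth restrictions on the parameters. Sur, Chen, and Candès [7] found a rescaled $\chi^2$ limit in high-dimensional logistic regression with Gaussian covariates. Spokoiny [8] gave finite-sample expansions under conditions that make the likelihood locally quadratic.

The closest work is that of Chardon, Pathak, and Zhivotovskiy [9]. For any logistic regression with $d$ parameters and $M\ge d$ binary observations, they bound the $(1-\delta)$-quantile of the log-likelihood ratio by $d\log(eM/d)+\log(1/\delta)$. They also show that this order is attained when $d\ge3$. If each pair of nodes in the generalized β-model is measured $N$ times in each of $L$ graphs, their bound has order
$$nK\log(e\,nNL/K)+\log(1/\delta).$$

In this article, we remove both $n$ and $N$ from the logarithm, and we show that what remains is necessary when $K\ge3$. The main tool is a bound for general logistic regression in which the sample size is replaced by the size of a sumset of the design vectors. The lower bound adapts the polynomial construction of [9] to networks. Proofs are collected in the appendices.

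## II. Testing Framework

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

### A. The Generalized β-model

There are $n\ge3$ nodes and $L$ random graphs, and graph $\ell$ has covariate vector $\mathbf x_\ell\in\mathbb R^K$. In the directed model, the observations are the independent counts
$$Y_{ij,\ell}\sim\mathrm{Bin}\big(N_{ij,\ell},\,p_{ij}(\mathbf x_\ell)\big),\qquad \log\frac{p_{ij}(\mathbf x)}{1-p_{ij}(\mathbf x)}=\boldsymbol\alpha_i^\top\mathbf x+\boldsymbol\beta_j^\top\mathbf x, \tag{1}$$
for $i\ne j$. In the undirected model, $\boldsymbol\alpha_i=\boldsymbol\beta_i$ and only pairs $i<j$ are observed. All results hold for both models.

The numbers $N_{ij,\ell}$ form the *sampling design*. They are arbitrary nonnegative integers, so the coefficient vector $\boldsymbol\theta$ need not be identifiable.

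We assume that the vectors $\mathbf x_1,\dots,\mathbf x_L$ are distinct, span $\mathbb R^K$, and have first entry one. Distinctness costs no generality, since graphs with equal covariates can be merged.

### B. Likelihood Ratios

Let $\mathcal L$ be the likelihood and $\boldsymbol\theta$ the true parameter. For a null hypothesis $\mathcal H_0$, define
$$W=\log\frac{\sup_{\boldsymbol\theta'}\mathcal L(\boldsymbol\theta')}{\mathcal L(\boldsymbol\theta)},\qquad T=2\log\frac{\sup_{\boldsymbol\theta'}\mathcal L(\boldsymbol\theta')}{\sup_{\boldsymbol\theta'\in\mathcal H_0}\mathcal L(\boldsymbol\theta')}. \tag{2}$$
Both are finite whether or not the suprema are attained. The GLRT rejects $\mathcal H_0$ when $T$ exceeds a threshold. Under $\mathcal H_0$ we have $T\le2W$, so a tail bound for $W$ gives a valid threshold for every null hypothesis.

## III. Likelihood Ratio Bounds

We first treat an arbitrary logistic regression and then specialize to (1).

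### A. Logistic Regression

Let $Y_1,\dots,Y_M$ be independent binary variables with log-odds $\mathbf a_j^\top\boldsymbol\theta$, where the fixed vectors $\mathbf a_j$ span a space of dimension $d\ge1$. Let $H$ be the number of distinct sums of at most $d$ vectors from $\{\pm\mathbf a_1,\dots,\pm\mathbf a_M\}$. Repetitions and the empty sum are allowed.

**Theorem 1.** *For every design, every $\boldsymbol\theta$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$W\le C\big(\log H+\log(1/\delta)\big). \tag{3}$$

If there are $M'$ distinct design vectors, then $H\le\binom{2M'+d}{d}\le(3eM'/d)^d$. Thus (3) recovers the bound of [9] up to a constant, with the sample size replaced by the number of distinct design vectors. It is stronger still when many different sums coincide. This happens in networks, where many edge sets share a degree sequence.

The proof, given in Appendices A and B, has two parts. Changes of order at most $b$ in the log-odds contribute $O(db)$ to $W$, whatever the design and the sample size. Larger changes are controlled by a union bound over sums of design vectors.

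### B. The Generalized β-model

Let $S$ be the number of distinct sums of at most $K$ vectors from $\{\pm\mathbf x_1,\dots,\pm\mathbf x_L\}$, with the same conventions. This number depends only on the covariates.

**Theorem 2.** *In model (1), for every sampling design, every $\boldsymbol\theta$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$W\le C\big(n\log S+\log(1/\delta)\big). \tag{4}$$

For arbitrary real covariates, $S\le\binom{2L+K}{K}\le(3eL/K)^K$, and (4) gives
$$W\le C\big(nK\log(eL/K)+\log(1/\delta)\big). \tag{5}$$
Now suppose that the covariate vectors have integer entries and $\|\mathbf x_\ell\|_1\le\mu$. The sums are then integer points of $\ell_1$-norm at most $K\mu$. Hence $S\le2^K\binom{K\mu+K}{K}\le(2e(\mu+1))^K$, and (4) gives
$$W\le C\big(nK\log(2\mu)+\log(1/\delta)\big). \tag{6}$$

These bounds also control the estimation error. Suppose that an ML estimate exists, and let $\Delta_{ij,\ell}$ be the error in its fitted log-odds. Appendix B shows that
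$$\sum_{i,j,\ell}N_{ij,\ell}\,p_{ij}(\mathbf x_\ell)\big(1-p_{ij}(\mathbf x_\ell)\big)\min(\Delta_{ij,\ell}^2,1)\le11\,W. \tag{7}$$
For comparison, when the Fisher information is invertible, the Cramér-Rao bound on the mean of the untruncated sum equals the number of parameters.

### C. A Single Covariate

With an intercept and one covariate, the dependence on $L$ saturates.

**Theorem 3.** *In model (1) with $K=2$, for all covariate values, every sampling design, every $\boldsymbol\theta$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$W\le C\big(n\log\min(n,L)+\log(1/\delta)\big). \tag{8}$$

The intercept matters here. For general two-dimensional logistic designs, the worst-case quantile is unbounded in the sample size [9].

## IV. Hypothesis Testing

### A. Significance Tests

Consider the hypothesis that no covariate has an effect:
$$\mathcal H_0:\ \alpha_{i,k}=\beta_{i,k}=0\quad\text{for all } i\text{ and all }k\ge2. \tag{9}$$
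For given covariates, let $Q_\delta$ be the smallest threshold $q$ such that $\Pr(T>q)\le\delta$ for every sampling design and every $\boldsymbol\theta\in\mathcal H_0$. The $\chi^2$ approximation suggests that $Q_\delta\asymp nK+\log(1/\delta)$.

By a *trend* we mean covariates of either of the following forms:

- $\mathbf x_\ell=(1,\tau_\ell,\dots,\tau_\ell^{K-1})$, with distinct real $\tau_\ell$;
- $\mathbf x_\ell=(1,\cos\tau_\ell,\sin\tau_\ell,\dots,\cos s\tau_\ell,\sin s\tau_\ell)$, with $K=2s+1$ and distinct $\tau_\ell\in[0,2\pi)$.

**Theorem 4.** *Let $n\ge3$, $3\le K\le L$, and $0<\delta\le0.1$.*

*(a) For every trend,*
$$Q_\delta\asymp nK\log(eL/K)+\log(1/\delta). \tag{10}$$
*The upper bound in (10) holds for all covariates, so (10) is the worst-case order.*

*(b) Take a trend with $K=3$, and replace (9) by the hypothesis that one specified covariate, other than the intercept, has no effect. If $L\ge n^{C}$, the corresponding threshold is $\asymp n\log L+\log(1/\delta)$.*

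Part (b) concerns the significance test proposed in [1], which has only $n$ or $2n-1$ degrees of freedom. Appendix C shows that the logarithm already appears when each pair is measured once per graph and the graphs are independent sparse Erdős–Rényi graphs.

Together, Theorems 3 and 4 locate the point at which the number of graphs starts to matter. For fixed $n$, $K$, and $\delta\le0.1$, one finite threshold works for all $L$ and all covariate values when $K=2$. No such threshold exists when $K\ge3$.

### B. Categorical Covariates and Directionality

Suppose that the covariates are an intercept and the dummy variables of $F\ge1$ additive factors. Then (6) applies with $\mu=F+1$. Combining it with the lower bound (22) in Appendix C gives, for $\delta\le0.1$,
$$c\big(nK+\log(1/\delta)\big)\le Q_\delta\le C\big(nK\log(F+1)+\log(1/\delta)\big).$$
For example, a model with hour and day as factors has the $\chi^2$ order, however many levels the factors have. Describing the time of day by one sine and one cosine can use far fewer parameters. Its worst-case threshold per parameter, however, grows logarithmically with the number of distinct observation times.

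Since $T\le2W$, the upper bounds (4)–(6) and (8) also apply to the directionality test of [1], whose null hypothesis is $\boldsymbol\alpha_i=\boldsymbol\beta_i$ for all $i$.

## V. Summary

We bounded the likelihood ratio of the generalized β-model, uniformly over parameters and sampling designs, in terms of a sumset of the covariates. For $K\ge3$ and $\delta\le0.1$, this determines the worst-case threshold for testing (9) up to constants, and polynomial and harmonic trends attain it. Models with a bounded number of categorical factors keep the $\chi^2$ order.

Two matters remain open. We have not computed the constants, so the bounds do not replace simulation for numerical calibration. Also, for $K=2$ and fixed $\delta\le0.1$, we only place the threshold between the orders $n$ and $n\log\min(n,L)$.

## Appendix A

This appendix proves two uniform estimates for clipped linear spaces.

Let $Y_1,\dots,Y_M$ be independent Bernoulli variables with means $p_j\in(0,1)$. Let $E\subset\mathbb R^M$ be a subspace of dimension at most $d$, where $d\ge1$. Write $[x]_B=\max(-B,\min(x,B))$, applied to vectors coordinatewise. We use two known results.

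*Haussler's bound* [10]. If a class of $[0,1]$-valued functions has pseudo-dimension at most $d$, then for any probability measure $P$ and $0<\varepsilon\le1$, its $\varepsilon$-separated subsets in $L^1(P)$ have at most $e(d+1)(2e/\varepsilon)^d$ elements. A $d$-dimensional space of functions, composed with a fixed nondecreasing function, has pseudo-dimension at most $d$ [11, Ch. 11].

*Dudley's bound* [12, Thm. 8.1.6]. Let $G(u)=\sum_j\xi_ju_j$, where the $\xi_j$ are independent, centered, and bounded by one in absolute value. Let $\mathcal U$ have Euclidean covering numbers $\mathcal N(\varepsilon)$. With probability at least $1-2e^{-t}$,
$$\sup_{u,u'\in\mathcal U}|G(u)-G(u')|\le C\Big(\int_0^\infty\!\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+\operatorname{diam}(\mathcal U)\sqrt t\Big).$$

The first lemma is a local packing bound that does not involve $M$. We reduce it to Haussler's bound by a sparse random projection.

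**Lemma 1.** *Let $\rho\ge B>0$ and $0<\eta\le\rho$. Every $\eta$-separated subset of $\{[v]_B:\ v\in E,\ \|[v]_B\|\le\rho\}$ has at most $(16\rho/\eta)^{9d}$ elements.*

*Proof.* By scaling, assume $B=1$. Put $A=16\rho/\eta$, $\gamma=A^{-4}$, and $q=\gamma/\rho^2\le1$. Let the $\xi_j$ be independent, equal to $1$ or $-1$ with probability $q/2$ each, and zero otherwise. Define
$$g_v=[\langle\xi,v\rangle]_A,\qquad h_v=\langle\xi,[v]_A\rangle .$$

Fix $v$ with $\|[v]_1\|\le\rho$. Let $\nu$ count the indices with $|v_j|>1$ and $\xi_j\ne0$, and let $U=\sum_{|v_j|\le1}\xi_jv_j$. These two variables are independent, and
$$\mathbb E\nu\le\gamma,\qquad\mathbb E\nu(\nu-1)\le\gamma^2,\qquad\mathbb EU^2\le\gamma,\qquad\mathbb EU^4\le\gamma+3\gamma^2\le4\gamma .$$
There are three cases.

- If $\nu=0$, then $|g_v-h_v|=(|U|-A)_+\le U^2/(4A)$.
- If $\nu=1$, then $|g_v-h_v|\le|U|$, since $[x+U]_A-[x]_A$ lies between $0$ and $U$.
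- If $\nu\ge2$, then $|g_v-h_v|^2\le((\nu+1)A+|U|)^2\le9A^2\nu(\nu-1)+2U^2$.

Consequently,
$$\mathbb E(g_v-h_v)^2\le\frac{\gamma}{4A^2}+\gamma^2+9A^2\gamma^2+\gamma^3\le\frac{16\gamma}{A^2}.$$

Suppose that $[v]_1$ and $[v']_1$ belong to the set in the lemma and are at least $\eta$ apart. Then
$$\|h_v-h_{v'}\|_{L^2}=\sqrt q\,\|[v]_A-[v']_A\|\ge\sqrt q\,\eta=16\sqrt\gamma/A .$$
Hence $\|g_v-g_{v'}\|_{L^2}\ge8\sqrt\gamma/A=8A^{-3}$. The functions $(g_v+A)/(2A)$ of $\xi$ take values in $[0,1]$, so they are $16A^{-8}$-separated in $L^1$. Their class has pseudo-dimension at most $d$. By Haussler's bound, there are at most $e(d+1)(eA^8/8)^d\le A^{9d}$ of them. ∎

The second lemma uses symmetrization with several independent copies of the sample, as in [13]. It leads to a mixture form of the likelihood ratio, of the kind used in [14].

**Lemma 2.** *Let $m\ge2$ be an integer, $B>0$, $\rho\ge\max(B,\sqrt d)$, and $t>0$. Let $\varphi$ be 1-Lipschitz on $[-B,B]$ with $\varphi(0)=0$. Put*
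$$u_j=\varphi([v_j]_B),\qquad\bar\pi_j=\frac{Y_j+(m-1)p_j}{m}.$$
*With probability at least $1-6e^{-t}$, every $v\in E$ with $\sum_j(Y_j+mp_j)[v_j]_B^2\le\rho^2$ satisfies*
$$\sum_j\Big(Y_ju_j-\log\big(1+\bar\pi_j(e^{u_j}-1)\big)\Big)\le C\big(d\log(2\rho^2/d)+t\big). \tag{11}$$

*Proof.* Put $\Gamma=d\log(2\rho^2/d)\ge d\log2$. Let $Z$ be the sum of $Y$ and $m-1$ independent copies of $Y$.

First condition on $Z$. The $Y_j$ are then independent with means $\pi_j=Z_j/m$. Define
$$\Phi(u)=\sum_j\Big(Y_ju_j-\log\big(1+\pi_j(e^{u_j}-1)\big)\Big).$$
Only coordinates in $\mathcal Z=\{j:Z_j\ge1\}$ contribute, and $\mathbb E[e^{\Phi(u)}\mid Z]=1$. Write $\Phi=G-\Psi$, where $G(u)=\sum_j(Y_j-\pi_j)u_j$. The function $\Psi$ is determined by $Z$ and satisfies $\|\nabla\Psi(u)\|\le\|u\|/4$.

Let $\mathcal U\subset\mathbb R^{\mathcal Z}$ consist of the vectors $u$ that arise from some $v\in E$ with $\sum_{j\in\mathcal Z}[v_j]_B^2\le4\rho^2$. It lies in the ball of radius $2\rho$. By Lemma 1 and the Lipschitz property, its $\varepsilon$-separated subsets have at most $(32\rho/\varepsilon)^{9d}$ elements for $\varepsilon\le2\rho$.

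Take a maximal $\eta$-separated subset $\mathcal U_0$, where $\eta=d/\rho\le\sqrt d$. Then $\log|\mathcal U_0|\le C\Gamma$, and we have three bounds.

- By Markov's inequality, $\max_{\mathcal U_0}\Phi\le\log|\mathcal U_0|+t$, except with probability $e^{-t}$.
- Apply Dudley's bound, with $t+\log|\mathcal U_0|$ in place of $t$, to the part of $\mathcal U$ within distance $\eta$ of each point of $\mathcal U_0$. Except with probability $2e^{-t}$, the oscillation of $G$ on every such part is at most $C\eta\sqrt{\Gamma+t}\le C(\Gamma+t)$.
- On each such part, $\Psi$ differs from its value at the center by at most $\rho\eta/2=d/2$.

Thus, for an absolute constant $C'$,
$$\Pr\Big(\sup_{\mathcal U}\Phi>C'(\Gamma+t)\Big)\le3e^{-t}. \tag{12}$$

Now condition on $Y$ instead. Suppose that some admissible $v$ makes the left side of (11), call it $\Sigma$, larger than $C'(\Gamma+t)+\log4$. Fix such a $v$ as a function of $Y$. Since $\mathbb E[\pi_j\mid Y]=\bar\pi_j$ and the coordinates are independent,
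$$\mathbb E\big[e^{-\Phi(u)}\mid Y\big]=e^{-\Sigma},\qquad\mathbb E\Big[\sum_jZ_j[v_j]_B^2\,\Big|\,Y\Big]\le\rho^2 .$$
Two applications of Markov's inequality show that, with conditional probability at least $1/2$, both $\Phi(u)\ge\Sigma-\log4$ and $u|_{\mathcal Z}\in\mathcal U$. The event in (12) then occurs. Such values of $Y$ therefore have total probability at most $6e^{-t}$. ∎

## Appendix B

Here we prove Theorems 1–3 and inequality (7).

### A. Preliminaries

Consider the logistic regression of Section III-A, with true means $p_j$. Whenever $p_j>1/2$, replace $(Y_j,p_j,\mathbf a_j)$ by $(1-Y_j,1-p_j,-\mathbf a_j)$. This changes neither $W$ nor $H$, so we may assume $p_j\le1/2$.

Let $E$ be the $d$-dimensional space of vectors $v=(\mathbf a_j^\top\mathbf w)_j$, and define
$$\psi_j(x)=\log(1-p_j+p_je^x),\qquad f_j(x)=Y_jx-\psi_j(x),\qquad D_j(x)=x\psi_j'(x)-\psi_j(x).$$
Put $f(v)=\sum_jf_j(v_j)$ and $D(v)=\sum_jD_j(v_j)$. Then $W=\sup_Ef$, and $D(v)$ is the Kullback–Leibler divergence of the perturbed model from the true one. Moreover,
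$$f(v)-D(v)=\frac{d}{ds}f(sv)\Big|_{s=1}. \tag{13}$$

We have $D_j(x)=\int_0^xz\psi_j''(z)\,dz$, where
$$\psi_j''(z)=\frac{p_j(1-p_j)e^z}{(1-p_j+p_je^z)^2}\ge\frac{p_j}{2}e^{-|z|}.$$
It follows that
$$D_j(x)\ge p_j[x]_1^2/11. \tag{14}$$
If $y\ge2$ and $p_j\le e^{-y}$, then $\psi_j''\ge p_je^{y-1}/8$ on $[y-1,y]$. Hence
$$D_j(x)\ge p_je^y/22\qquad\text{when }x\ge y\ge2\text{ and }p_j\le e^{-y}. \tag{15}$$
At an ML estimate, (13) gives $D(v)=W$, so (14) proves (7).

### B. Reduction to Large Log-Odds

For $b\ge2$, let $J=\{j:p_j\le e^{-2b}\}$ and
$$R(v)=\sum_{j\in J:\ v_j>3b}\big(f_j(v_j)-f_j(3b)\big).$$
Write $E_r=\{v\in E:D(v)\le r\}$.

**Lemma 3.** *There is an absolute constant $b_0\ge2$ such that, for $b\ge b_0$ and $r\ge Cdb$,*
$$\Pr(W>r)\le12e^{-cr}+\Pr\Big(\sup_{E_r}R\ge r/4\Big). \tag{16}$$

*Proof.* **Step 1: localization.** If $W>r$, some ray from the origin in $E$ contains a point where $f>r$. Let $v$ be the first point on this ray with $f(v)=r$. The derivative in (13) is nonnegative there, so $v\in E_r$.

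**Step 2: the empirical radius.** By (14), $\sum_jp_j[v_j]_1^2\le11r$ on $E_r$. We claim that, for an absolute constant $C_1$ and except with probability $6e^{-r}$,
$$\sum_jY_j[v_j]_1^2\le C_1r\qquad\text{for all }v\in E_r. \tag{17}$$
If (17) fails, shrink the offending $v$ until equality holds. The bound $\sum_jp_j[v_j]_1^2\le11r$ is preserved.

Apply Lemma 2 with $m=2$, $B=1$, $\varphi(x)=x^2/2$, $\rho^2=(C_1+22)r$, and $t=r$. Since $e^u-1\le3u/2$ on $[0,1/2]$, the $j$th term in (11) is at least $(Y_j-3p_j)[v_j]_1^2/8$. Using $r\ge d$, we obtain
$$(C_1-33)\,r/8\le Cr\big(2+\log(2C_1+44)\big).$$
This is false when $C_1$ is large enough, which proves the claim.

**Step 3: the clipped likelihood.** Assume (17). Apply Lemma 2 with
$$B=3b,\qquad m=\lceil e^{4B}\rceil,\qquad\varphi(x)=x,\qquad\rho^2=B^2(C_1+11m)r .$$
Every $v\in E_r$ is admissible. Put $u_j=[v_j]_B$ and $y_j=f_j(u_j)$, so that $|y_j|\le|u_j|\le B$. The $j$th term in (11) equals
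$$y_j-\log\Big(1+\frac{e^{y_j}-1}{m}\Big)\ \ge\ \Big(1-\frac1m\Big)y_j-\frac{e^By_j^2}{m}.$$
When $Y_j=0$, we also have $|y_j|\le p_je^B|u_j|$. In either case $y_j^2\le(Y_j+p_je^B)u_j^2$, and hence $\sum_jy_j^2\le B^2(C_1+11e^B)r$. Except with a further probability $6e^{-t}$, it follows that
$$f([v]_B)\le C\big(db+d\log(r/d)+t+e^{-b}r\big)\qquad\text{for all }v\in E_r .$$
Take $t=cr$ with $c\le1$ small, and then take $b_0$ and the constant in the condition $r\ge Cdb$ large. The right side is then at most $r/2$.

**Step 4: removing the clipping.** Let $v\in E_r$. Apart from $R(v)$, two kinds of terms contribute to $f(v)-f([v]_B)$.

If $v_j<-B$, the term is nonpositive when $Y_j=1$ and at most $2p_je^{-B}$ when $Y_j=0$. By (14), these terms sum to at most $22e^{-B}r$.

If $v_j>B$ and $j\notin J$, the term is nonpositive when $Y_j=0$. When $Y_j=1$, it is at most $-\log\psi_j'(B)\le e^{-B}/p_j\le e^{-b}$. Each such index has $D_j(v_j)\ge1/82$. This follows from (14) if $p_j>e^{-2}$, and from (15) with $y=\log(1/p_j)$ otherwise. There are therefore at most $82r$ such indices.

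Altogether, $f(v)\le f([v]_B)+R(v)+104e^{-b}r$. Outside the two exceptional events, the point found in Step 1 satisfies $R(v)\ge r/4$, provided that $b_0$ is large enough. ∎

### C. Proof of Theorem 1

Taking $d$ independent design vectors with coefficients $0$ or $\pm1$ shows that $H\ge3^d$. Put $b=b_1(\log H)/d$, where $b_1=\max(b_0,10)$.

Splitting a sum into blocks of $d$ terms shows that there are at most $H^{1+s/d}$ distinct sums of $s$ design vectors. Also,
$$\sum_{s\ge1}H^{1+s/d}e^{-bs}\le H\sum_{s\ge1}3^{-s}\le H. \tag{18}$$

For each $s\ge1$ and each such sum $\mathbf z$, define the nonrandom quantity
$$I(\mathbf z,s)=\sup_{\mathbf w}\Big\{\mathbf z^\top\mathbf w-2bs-\sum_{j\in J}\psi_j\big((\mathbf a_j^\top\mathbf w-2b)_+\big)\Big\}.$$
Say that $(\mathbf z,s)$ *occurs* if $\mathbf z$ is the sum of $\mathbf a_j$ over some set of $s$ indices in $J$ with $Y_j=1$. In that case, for every $\mathbf w$,
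$$\mathbf z^\top\mathbf w-2bs\le\sum_{j\in J}Y_j(\mathbf a_j^\top\mathbf w-2b)_+ .$$
Apply the exponential Markov inequality for fixed $\mathbf w$, and then optimize over $\mathbf w$. This shows that $(\mathbf z,s)$ occurs with probability at most $e^{-I(\mathbf z,s)}$. By (18), except with probability $e^{-t}$, every pair that occurs satisfies $I(\mathbf z,s)\le bs+\log H+t$.

Given $v\in E$, apply this to the set $\{j\in J:Y_j=1,\ v_j>3b\}$. We obtain
$$\sum_{j\in J}Y_j(v_j-3b)_+-\sum_{j\in J}\psi_j\big((v_j-2b)_+\big)\le\log H+t. \tag{19}$$
If the set is empty, the left side is nonpositive, so (19) still holds.

For $v_j>3b$, convexity gives $\psi_j(v_j)-\psi_j(3b)\ge\psi_j(v_j-2b)-\psi_j(b)$. For $2b<v_j\le3b$, we have $\psi_j(v_j-2b)\le\psi_j(b)$. Since $\psi_j(b)\le p_je^b$, it follows from (19) and (15) that, on $E_r$,
$$R(v)\le\log H+t+e^b\sum_{j\in J:\ v_j>2b}p_j\le\log H+t+22e^{-b}r .$$
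With $t=r/10$ and $r\ge C\log H$, the right side is less than $r/4$. Lemma 3 now gives $\Pr(W>r)\le13e^{-cr}$ for $r\ge C\log H$. Since $\log H\ge1$, this implies (3). ∎

### D. Proof of Theorem 2

Split each binomial count into its Bernoulli trials. Model (1) is then a logistic regression whose design vectors consist of $n'$ blocks of length $K$, where $n'=n$ in the undirected model and $n'=2n$ in the directed model. Two blocks equal $\mathbf x_\ell$ and the rest vanish. If there are no trials, $W=0$. Otherwise, $1\le d\le n'K$.

In a signed sum of at most $d$ design vectors, block $i$ is a signed sum of $s_i$ covariate vectors, with $\sum_is_i\le2n'K$. It is therefore a sum of $m_i=\lceil s_i/K\rceil$ of the vectors counted by $S$, and $\sum_im_i\le3n'$. Consequently,
$$H\le\binom{4n'}{n'}S^{3n'}\le(16S^3)^{n'}.$$
Since $S\ge3$, Theorem 1 gives (4). ∎

### E. Proof of Theorem 3

The bound with $\log L$ follows from (5). It remains to prove the bound with $\log n$.

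Group the trials by their pair of nodes and by whether their sign was reversed in part A. There are at most $2n^2$ groups. Within a group, each $v\in E$ is an affine, and hence monotone, function of the scalar covariate. Define the nonrandom numbers
$$g_j=\sup_{v\in E_r}\big(v_j-\psi_j(v_j)\big)\le\log(1/p_j).$$

Let $y\ge2$. If $g_j>y$, then $p_j<e^{-y}$, and some witness $v\in E_r$ has $v_j>y$. Split these indices in each group into two classes, according to whether the chosen witness is nondecreasing or decreasing on the group.

In the first class, the witness of an index with the smallest covariate exceeds $y$ on the entire class. In the second class, the same is true of an index with the largest covariate. By (15), the $p_j$ in each class sum to at most $22re^{-y}$. Therefore,
$$\sum_{j:\ g_j>y}p_j\le88n^2re^{-y}\qquad(y\ge2). \tag{20}$$

For $j\in J$ with $Y_j=1$, we have $f_j(3b)\ge f_j(2b)\ge2b-\log2\ge b$. The terms of $R$ with $Y_j=0$ are nonpositive. Thus
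$$\sup_{E_r}R\le X:=\sum_jY_j(g_j-b)_+ .$$
By independence and (20),
$$\log\mathbb Ee^{X/2}\le\sum_jp_j\big(e^{(g_j-b)_+/2}-1\big)\le\int_b^\infty\tfrac12e^{(y-b)/2}\,88n^2re^{-y}\,dy=88n^2e^{-b}r .$$
Choose $b=b_0+\log(1408n^2)$. The last expression is then at most $r/16$, so $\Pr(X\ge r/4)\le e^{-r/16}$. Since $d\le4n$, Lemma 3 gives $\Pr(W>r)\le13e^{-cr}$ for $r\ge Cn\log n$. ∎

## Appendix C

Finally, we prove Theorem 4. Its upper bounds follow from (5) and $T\le2W$.

For the lower bounds, let $W_0$ be the statistic $W$ computed within the null model. Under the null hypothesis,
$$T=2(W-W_0). \tag{21}$$

**Many measurements.** Let $\boldsymbol\theta=\mathbf 0$ and $N_{ij,\ell}=N\to\infty$. The model is a regular exponential family of dimension $nK$ if undirected and $(2n-1)K$ if directed. By Wilks' theorem [4], the statistic for (9) converges to a $\chi^2$ variable with $n(K-1)$ or $(2n-1)(K-1)$ degrees of freedom, respectively. For $\delta\le1/2$, the $(1-\delta)$-quantile of $\chi^2_\kappa$ is $\asymp\kappa+\log(1/\delta)$ [9, Lemma 2.3]. Hence, for all covariates with $K\ge2$,
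$$Q_\delta\ge c\big(nK+\log(1/\delta)\big). \tag{22}$$
The same argument gives the lower bound $c(n+\log(1/\delta))$ for the test in part (b).

**Sparse graphs.** Take a trend and put $s=\lfloor(K-1)/2\rfloor$, so that $K/4\le s\le K$. For every set $\mathcal A$ of at most $s$ graphs, some linear function of $\mathbf x_\ell$ vanishes for $\ell\in\mathcal A$ and is positive otherwise. Depending on the trend, we may use
$$\prod_{a\in\mathcal A}(\tau_\ell-\tau_a)^2\qquad\text{or}\qquad\prod_{a\in\mathcal A}\big(1-\cos(\tau_\ell-\tau_a)\big).$$

Let all $N_{ij,\ell}=1$, and let every edge probability be $p=s/(2(n-1)L)$. This distribution satisfies both null hypotheses.

Say that a trial is *owned* by its initial node in the directed model, and by both endpoints in the undirected model. Each node owns $(n-1)L$ trials. The number $d_i$ of edges observed among the trials of node $i$ is binomial with mean $s/2$. Put
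$$V=\sum_id_i\mathbf 1\{d_i\le s\},\qquad h=\tfrac12\log(L/s)>0 .$$

For a node with $1\le d_i\le s$, let $\mathcal A_i$ be the set of graphs in which it owns an observed edge. Using the intercept and a large negative multiple of the function above, choose a linear function $u_i$ of the covariates such that
$$u_i(\mathbf x_\ell)=h\quad(\ell\in\mathcal A_i),\qquad u_i(\mathbf x_\ell)\le0\quad(\ell\notin\mathcal A_i).$$
For all other nodes, let $u_i=0$. Add $u_i$ to the regression function $\boldsymbol\alpha_i^\top\mathbf x$. The log-odds of each trial then change by the sum of $u_i(\mathbf x_\ell)$ over its owners.

Over the observed edges, these changes sum to $hV$. No change exceeds $2h$, and at most $(n-1)V$ changes are positive. Since $\log(1-p+pe^x)\le p(e^x-1)$, we obtain
$$W\ge hV-pe^{2h}(n-1)V=\frac V2\log\frac{L}{es}. \tag{23}$$

By size biasing and Markov's inequality,
$$\mathbb E\big[d_i\mathbf 1\{d_i\le s\}\big]=\frac s2\Pr\Big(\mathrm{Bin}\big((n-1)L-1,\,p\big)\le s-1\Big)\ge\frac s4 .$$
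Since $0\le V\le ns$, it follows that $\Pr(V\ge ns/8)\ge1/7$. By (23), and because $W\ge0$ in any case,
$$\Pr\Big(W\ge\frac{ns}{16}\log\frac L{es}\Big)\ge\frac17. \tag{24}$$

**Part (a).** The null model contains only the intercept, so Theorem 2 gives $W_0\le Cn$ with probability at least $0.99$. As $1/7-0.01>0.1$, equations (21) and (24) imply
$$Q_\delta\ge\frac{ns}{8}\log\frac L{es}-Cn\ge\frac{nK}{32}\log\frac{eL}{K}-CnK .$$
Adding a sufficiently large multiple of (22) gives the lower bound in (10).

**Part (b).** Here $s=1$, and the null model has an intercept and one covariate. Theorem 3 gives $W_0\le Cn\log n$ with probability at least $0.99$. The threshold is therefore at least
$$\frac n8\log\frac Le-Cn\log n .$$
This is at least $(n/16)\log L$ when $L\ge n^{C}$ for a sufficiently large absolute constant $C$. Together with the $\chi^2$ lower bound, this completes the proof. ∎
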